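# SYMMETRIC COMPLEMENTARITY PROBLEMS UNDER SUPPORT-FUNCTION PERTURBATIONS: A TOPOLOGICAL EXISTENCE CRITERION AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multivalued complementarity problem for the mapping $x\mapsto Mx+q+\partial\sigma_C(x)$, where $M$ is a symmetric matrix and $\sigma_C$ is the support function of a compact convex set. Suppose that the number of negative eigenvalues of $M$ is not five. We prove that the solution set is nonempty and compact for all $q$ and $C$ if and only if $M$ belongs to the classes $\mathbf S$ and $\mathbf R_0$ and at least one of two explicit cones is not contractible. It is enough to test polytopes $C$. With exactly five negative eigenvalues the criterion is still sufficient, but we show that it is not necessary. We also prove that no algorithm decides whether a given symmetric integer matrix yields a solution for all $q$ and $C$.

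**Mathematics Subject Classification.** 90C33, 49J53, 57R80, 03D35.

*Keywords and phrases.* Multivalued complementarity problem, robust existence, asymptotic analysis, h-cobordism, undecidability.

## 1. INTRODUCTION AND NOTATION

For a multifunction $\Phi:\mathbb R^n_+\rightrightarrows\mathbb R^n$ and a vector $q\in\mathbb R^n$, the *multivalued complementarity problem* reads

$$\text{find } x\ge0,\ v\in\Phi(x)\ \text{ such that }\ v+q\ge0,\quad \langle v+q,x\rangle=0. \tag{MCP}$$

Its solution set is denoted by $\mathcal S(q,\Phi)$. The model case is $\Phi=M+\partial\sigma_C$, where $M$ is a matrix and $\sigma_C(x)=\max_{c\in C}\langle c,x\rangle$ for a nonempty compact convex set $C$. For symmetric $M$, this is the stationarity system of the program

$$\text{minimize }\ \tfrac12\langle Mx,x\rangle+\langle q,x\rangle+\sigma_C(x)\quad\text{subject to } x\ge0 .$$

Existence theorems for this model go back to Parida and Sen [19] and to Gowda and Pang [11]. They assume some form of monotonicity, copositivity or regularity. Flores-Bazán and López [8] unified them by asymptotic analysis (see also [7]) and found a robustness property. Let $M$ be in García's class $\mathbf G(d)$ for some $d>0$, which means $\mathcal S(d,M)=\{0\}$. By [8], Corollary 5.13, the sets $\mathcal S(q,M+\partial\sigma_C)$ are then all nonempty and compact exactly when $\mathcal S(0,M)=\{0\}$. Outside $\mathbf G(d)$ the usual tool is degree theory [4, 10, 12], which supplies sufficient conditions.

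We ask which matrices have this robustness property when no such class is prescribed. For symmetric $M$ the answer depends on the cones

$$X(M)\doteq\{x:\ x\ge0,\ \langle Mx,x\rangle<0\},\qquad Y(M)\doteq\{x:\ Mx\ge0,\ \langle Mx,x\rangle<0\},$$

and on the number $k$ of negative eigenvalues, counted with multiplicity. The classes $\mathbf S$ and $\mathbf R_0$ are recalled below.

- If $k\neq5$, the property holds if and only if $M\in\mathbf S\cap\mathbf R_0$ and at least one of $X(M)$, $Y(M)$ is not contractible (Theorem 5.1). Some matrices of degree zero satisfy this criterion.
- If $k=5$, the criterion is sufficient but not necessary. The counterexample comes from the failure of the smooth h-cobordism theorem for four-manifolds (Theorem 5.3).
- For symmetric matrices of unrestricted order with entries in $\{-1,0,1,2\}$, the property is undecidable. The matrices that have it are not even recursively enumerable (Theorem 6.3). Hence no effective list of algorithmically verifiable sufficient conditions covers all of them.

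Deriving existence from the topology of sublevel sets at infinity is a familiar idea in critical point theory; see [3, 5], and [15] for variational inequalities. Section 3 adapts it to our setting. The main work is the converse, where contractibility must be turned into a perturbation that is convex, positively homogeneous and polyhedral. For this we use an unstable manifold, built by Hadamard's method (see [13]), and a convex function modelled on Fitzpatrick's [6]. Our encoding of graphs is in the spirit of Motzkin and Straus [17]. The closest undecidability result we know is that of Franek and Krčál [9], on robust zeros of underdetermined systems under arbitrary continuous perturbations.

Section 2 collects the topological tools. Section 3 proves existence, and Section 4 constructs problems without solutions. The characterization is stated in Section 5, and undecidability is proved in Section 6.

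Vector inequalities are componentwise, $e$ is the vector of ones, $|\cdot|$ is the Euclidean norm, and $t_+=\max(t,0)$. We write $M\in\mathbf R_0$ if $\mathcal S(0,M)=\{0\}$, and $M\in\mathbf S$ if $Mz>0$ for some $z>0$. For $d>0$ we put $\Delta_d=\{x\ge0:\langle d,x\rangle=1\}$. A *body* $B$ is a compact convex set with $0$ in its interior; $\gamma_B$ is its gauge and $N_B(u)$ is its normal cone at $u$. The unit sphere of $\mathbb R^k$ is $\mathbb S$, and $\simeq$ denotes homotopy equivalence. Contractible sets and simply connected sets are nonempty and path connected by convention.

## 2. DEFINITIONS AND PRELIMINARIES

Each function $G:\mathbb R^k\to\mathbb R$ in this section is the sum of a convex function and a $C^1$ function, and $\partial G$ is the corresponding sum of subdifferential and gradient. A point $y$ is *critical* if $0\in\partial G(y)$.

We write $G_j\xrightarrow{s}G$ if the convergence is uniform on bounded sets and

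$$y_j\to y,\quad \xi_j\in\partial G_j(y_j)\quad\Longrightarrow\quad \operatorname{dist}(\xi_j,\partial G(y))\to0 .$$

This holds under $C^1$ convergence on bounded sets. It also holds under pointwise convergence when all the functions $G_j+\kappa|\cdot|^2$ are convex for a common $\kappa$ ([20], Theorems 10.8 and 24.5).

**Definition 2.1.** The function $G$ is *admissible* if it is positively homogeneous of degree two and has no nonzero critical point. We set $\Omega_\pm(G)\doteq\{y\in\mathbb S:\pm G(y)>0\}$.

**Lemma 2.2.** *Let $G$ be admissible and let $G_j\xrightarrow{s}G$, with each $G_j$ positively homogeneous of degree two. For large $j$, the function $G_j$ is admissible and $\Omega_\pm(G_j)\simeq\Omega_\pm(G)$. If one of these two sets contains the other, the inclusion is a homotopy equivalence.*

*Proof.* Euler's identity gives $\langle\xi,y\rangle=2G(y)$ for $\xi\in\partial G(y)$. So on $Z=\mathbb S\cap\{G=0\}$ the compact convex sets $\partial G(y)$ are tangent to $\mathbb S$ and miss $0$. By separation and a partition of unity, there are a smooth vector field $\zeta$ on $\mathbb S$ and $\delta>0$ such that

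$$\langle\xi,\zeta(y)\rangle>1\qquad\text{for all } y\in U\doteq\mathbb S\cap\{|G|\le\delta\},\ \xi\in\partial G(y).$$

The flow of $\zeta$ identifies $U$ with $Z\times[-\delta,\delta]$, the second coordinate being $G$.

For large $j$ we have $|G_j-G|<\delta$ on $\mathbb S$, and $\langle\xi,\zeta(y)\rangle>0$ for $y\in U$ and $\xi\in\partial G_j(y)$. Hence $G_j$ is admissible, and its zero set in $\mathbb S$ is the graph of a continuous function $Z\to(-\delta,\delta)$. Both $\Omega_\pm(G_j)$ and $\Omega_\pm(G)$ therefore deformation retract onto $\mathbb S\cap\{\pm G\ge\delta\}$. $\square$

We shall use the following published results.

**Theorem 2.3.**

(a) (Relative h-cobordism theorem [21]; see also [16].) *Let $V$ be a compact smooth manifold with corners, of dimension at least six. Suppose that $\partial V$ consists of disjoint faces $V_-$, $V_+$ and a side $\partial V_-\times[-\delta,\delta]$ joining their boundaries. If $V$, $V_-$ and $V_+$ are contractible, the product structure of the side extends to a diffeomorphism $V\cong V_-\times[-\delta,\delta]$.*

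(b) (Schoenflies–Alexander theorem [2] and disc theorem [18].) *For $1\le m\le3$, every compact contractible smooth $m$-dimensional submanifold of the $m$-sphere is carried onto a hemisphere by a smooth isotopy of the sphere.*

(c) (Akbulut [1]; see [14].) *The $4$-sphere is the union of two compact contractible smooth submanifolds $A_-$, $A_+$, meeting in their common boundary $Z$, such that no diffeomorphism $A_-\to A_+$ is the identity on $Z$.*

(d) (Novikov [24], §10; see [22], Appendix.) *No algorithm decides whether a finite simplicial complex is contractible.*

Let $H$ be admissible and smooth outside the origin. Take $\delta>0$ so small that $H|_{\mathbb S}$ has no critical value in $[-\delta,\delta]$, and put

$$V=\{y:|y|\le1,\ |H(y)|\le\delta\},\qquad V_\pm=V\cap\{H=\pm\delta\}. \tag{2.1}$$

Then $V$ is a star-shaped manifold with corners. Its side $V\cap\mathbb S$ is a product with second coordinate $H$. Radial projection maps $V_\pm$ diffeomorphically onto $\mathbb S\cap\{\pm H\ge\delta\}\simeq\Omega_\pm(H)$.

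**Lemma 2.4.** *Let $k\ge1$, $k\ne5$, and let $H$ be admissible and $C^1$. Assume that $\Omega_-(H)$ is contractible and $\Omega_+(H)$ is simply connected. For every $\eta>0$ there is a $C^1$ function on $\mathbb R^k$ that has no critical point and equals $H$ for $|y|\ge\eta$.*

*Proof.* By scaling, it suffices to do this for one $\eta$. Call $H$ *removable* if this is possible.

Let $H_s$, $0\le s\le1$, be admissible functions, jointly $C^1$ in $(s,y)$ for $y\neq0$. If $s(\cdot)$ passes slowly enough from $0$ to $1$, then $y\mapsto H_{s(\log|y|)}(y)$ has no nonzero critical point. So $H_1$ is removable whenever $H_0$ is. By this observation and Lemma 2.2, we may assume that $H$ is smooth outside the origin.

Let $k\le4$. By Theorem 2.3(b), we may assume that $H$ has the same sign as $y_1$; for $k=1$ a reflection suffices. Linear interpolation then joins $H$ to $y_1|y|$ through admissible functions. The latter function is removable. Indeed, let $\chi$ be smooth, positive, nondecreasing, constant near $0$ and equal to the identity for large arguments. Then $y_1\chi(|y|)$ has positive derivative with respect to $y_1$.

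Let $k\ge6$. By Alexander duality $\Omega_+(H)$ is acyclic, and being simply connected it is contractible. Theorem 2.3(a), applied to (2.1), gives a smooth function $H':V\to[-\delta,\delta]$ without critical points such that $H'=H$ on $\partial V$.

On $V_\pm$ the gradients of $H$ and $H'$ are positive multiples of each other. On the side they have the same nonzero tangential part. Thus their convex combinations stay away from $0$ near $\partial V$.

Take a smooth $\chi_0$ with values in $[0,1]$, vanishing near $0$, equal to $1$ on $[\varepsilon,\infty)$, and satisfying $|t\chi_0'(t)|\le\varepsilon$. Put

$$\chi=\chi_0(1-|y|^2)\,\chi_0(\delta-H)\,\chi_0(\delta+H).$$

Since $H'-H$ vanishes on each face, $|H'-H|\,|\nabla\chi|=O(\varepsilon)$. For small $\varepsilon$, the function $H+\chi(H'-H)$, extended by $H$ outside $V$, has no critical point. $\square$

## 3. ASYMPTOTIC ANALYSIS AND THE EXISTENCE THEOREM

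Let $M$ be symmetric with $k$ negative eigenvalues. A *splitting* of $M$ is a representation $M=P^TP-L^TL$ such that

- the map $x\mapsto(Px,Lx)$ is onto, so that $L$ has $k$ rows;
- $Px\ne0$ whenever $0\neq x\ge0$;
- $Lz=0$ for some $z>0$.

Every symmetric $M\in\mathbf S$ has a splitting. Choose $z>0$ with $d\doteq Mz>0$ and $\langle d,z\rangle=1$. The matrix $M-dd^T$ annihilates $z$, and its spectral decomposition gives

$$M=dd^T+P_0^TP_0-L^TL,\qquad P_0z=0,\quad Lz=0, \tag{3.1}$$

where $d^T$ and the rows of $P_0$ and $L$ are linearly independent. Take $Px=(\langle d,x\rangle,P_0x)$.

Given a splitting and a convex Lipschitz function $h:\mathbb R^n\to\mathbb R$, define

$$G_h(y)\doteq\min\big\{\tfrac12\langle Mx,x\rangle+h(x):\ x\ge0,\ Lx=y\big\},\qquad y\in\mathbb R^k .$$

The feasible set is nonempty and the minimum is attained. The function $G_h+\frac12|\cdot|^2$ is convex, because it is obtained by minimizing $\frac12|Px|^2+h(x)$ over the same set.

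**Lemma 3.1.**

(a) *The set of critical points of $G_h$ is $L(\mathcal S(0,M+\partial h))$. In particular, $G_0$ is admissible if and only if $M\in\mathbf R_0$.*

(b) *$\Omega_-(G_0)\simeq X(M)$ and $\Omega_+(G_0)\simeq Y(M)$.*

*Proof.* (a) The point $y$ is critical if and only if $y\in\partial(G_h+\frac12|\cdot|^2)(y)$. Equivalently, some $x$ with $Lx=y$ minimizes the convex function $\frac12|P\cdot|^2+h-\langle y,L\cdot\rangle$ on $\mathbb R^n_+$. The optimality condition for this is $x\in\mathcal S(0,M+\partial h)$. Finally, if $x\in\mathcal S(0,M)$ and $Lx=0$, then $Px=0$, so $x=0$.

(b) Suppose that a linear map sends a set onto another one, with convex fibres and with continuous local sections. A partition of unity gives a global section, and the linear homotopy in the fibres shows that the map is a homotopy equivalence.

This applies to $L:X(M)\to\{G_0<0\}$. The fibres are convex. Each contains a positive vector, obtained by adding a small multiple of $z$, and so local sections exist.

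Next, if $Lx=y$, then for every $w\in\mathbb R^n$,

$$\langle Mx,x\rangle=2\langle Mw,x\rangle+|P(x-w)|^2-\langle Mw,w\rangle-|y-Lw|^2 .$$

At a minimizer $x$ defining $G_0(y)$ there is a multiplier $\eta$ such that $P^TPx-L^T\eta$ is nonnegative and orthogonal to $x$. Choose $w$ with $Pw=Px$ and $Lw=\eta$. Then $Mw\ge0$ and the first two terms on the right vanish. Consequently,

$$2G_0(y)=\max\{-\langle Mw,w\rangle-|y-Lw|^2:\ Mw\ge0\}.$$

The set $\{(y,w):Mw\ge0,\ \langle Mw,w\rangle+|y-Lw|^2<0\}$ therefore projects onto $\{G_0>0\}$ and onto $Y(M)$. Both projections have convex fibres and local sections. $\square$

**Theorem 3.2.** *Let $M\in\mathbf S\cap\mathbf R_0$ be symmetric, and assume that $X(M)$ or $Y(M)$ is not contractible. Then $\mathcal S(q,M+\partial h)$ is nonempty and compact for every $q$ and every convex Lipschitz $h$.*

*Proof.* The solution set is closed. It is bounded, since an unbounded sequence of solutions would give, after normalization, a nonzero element of $\mathcal S(0,M)$ (see [8], Proposition 4.7).

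Absorb $q$ into $h$ and suppose that there is no solution. Then $G=G_h$ has no critical point, so $k\ge1$. Since $R^{-2}h(Rx)=O((1+|x|)/R)$ and $|Px|^2$ is coercive on $\mathbb R^n_+$,

$$R^{-2}G(R\,\cdot)\xrightarrow{s}G_0\qquad\text{as } R\to+\infty. \tag{3.2}$$

As $G_0$ is admissible, $\operatorname{dist}(0,\partial G(y))$ tends to infinity with $|y|$. It is therefore bounded away from zero on $\mathbb R^k$. A partition of unity gives a bounded smooth field $\zeta$ with $\langle\xi,\zeta(y)\rangle>1$ for all $y$ and all $\xi\in\partial G(y)$. Its flow identifies $\mathbb R^k$ with $G^{-1}(0)\times\mathbb R$, the second coordinate being $G$. Hence all the sets $\{G<a\}$ and $\{G>a\}$ are contractible.

By Lemma 2.2, the inclusion of $\Omega_-(G_0)$ in $\Omega'=\mathbb S\cap\{G_0<\eta\}$ is a homotopy equivalence for small $\eta>0$. By (3.2), if $a$ is sufficiently negative, then $y\mapsto y/|y|$ maps $\{G<a\}$ into $\Omega'$. In particular $\Omega'\neq\emptyset$.

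For each compact $K\subseteq\Omega_-(G_0)$, (3.2) also gives $RK\subseteq\{G<a\}$ for large $R$. So the inclusion $K\to\Omega'$ is null-homotopic. It follows that all homotopy groups of $\Omega_-(G_0)$ vanish, and this open subset of $\mathbb S$ is contractible by Whitehead's theorem.

The same argument with the sets $\{G>a\}$ shows that $\Omega_+(G_0)$ is contractible. By Lemma 3.1(b), this contradicts the hypothesis. $\square$

## 4. CONSTRUCTION OF PROBLEMS WITHOUT SOLUTIONS

Throughout this section, $M\in\mathbf S\cap\mathbf R_0$ is symmetric and

$$k\ne5,\qquad X(M)\text{ is contractible},\qquad Y(M)\text{ is simply connected}. \tag{4.1}$$

In particular $k\ge1$. We shall find a polytope $C$ with $\mathcal S(0,M+\partial\sigma_C)=\emptyset$. The plan is to build first a problem whose solutions are confined to a $k$-dimensional set $W$. A small perturbation, taken from Lemma 2.4, then removes all of them.

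Use (3.1), and let $\Lambda=(P_0,L)$, which maps $\mathbb R^n$ onto $E=\mathbb R^l\times\mathbb R^k$. For $u=(p,y)\in E$ put

$$Ju=(p,-y),\qquad [u,u']=\langle Ju,u'\rangle,\qquad [u]=[u,u]=|p|^2-|y|^2 .$$

Thus $M=dd^T+\Lambda^TJ\Lambda$. The polytope $D=\Lambda(\Delta_d)$ is a body, and

$$G_0(y)=\min\big\{\tfrac12\gamma_D(u)^2+\tfrac12[u]:\ u=(p,y),\ p\in\mathbb R^l\big\}. \tag{4.2}$$

For a body $B\subseteq E$ and a convex function $f:E\to\mathbb R$ with $f(0)<0$, let $\mathrm P(B,f)$ denote the problem

$$\text{find } t\ge0,\ u\in B:\qquad t(1+[u])+f(u)=0,\qquad 0\in tJu+\partial f(u)+N_B(u).$$

Every solution has $t>0$, for otherwise $u$ would minimize $f$ on $B$ with value $0$. We call $f$ an *obstruction* for $B$ if this problem has no solution. The counterpart of the $\mathbf R_0$ property is

$$\text{there is no } u\in B \text{ with } [u]=-1 \text{ and } -Ju\in N_B(u). \tag{R}$$

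**Lemma 4.1.**

(a) *Let $B$ satisfy* (R)*, let $f_j\to f$ pointwise, and let $(t_j,u_j)$ solve $\mathrm P(B,f_j)$. Then a subsequence converges to a solution of $\mathrm P(B,f)$.*

(b) *The body $D$ satisfies* (R)*. If it has an obstruction, then $\mathcal S(0,M+\partial\sigma_C)=\emptyset$ for some polytope $C$.*

*Proof.* (a) The functions $f_j$ and their subgradients are uniformly bounded on $B$. If $t_j$ were unbounded, division by $t_j$ would contradict (R) in the limit. So $t_j$ is bounded, and we may pass to the limit.

(b) Suppose that $u=\Lambda x$ violates (R), where $x\in\Delta_d$. Then $\langle Mx,x'\rangle=1+[u,\Lambda x']\ge0$ for all $x'\in\Delta_d$, with equality at $x'=x$. This contradicts $M\in\mathbf R_0$.

By (a), an obstruction may be replaced by a polyhedral one, $f=\max_i(\alpha_i+\langle a_i,\cdot\rangle)$. Let $C$ be the convex hull of the vectors $\alpha_id+\Lambda^Ta_i$. Since $\sigma_C(z)=f(0)<0$, the set $C$ misses $\mathbb R^n_+$, and $x=0$ is not a solution.

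Suppose that $x\ne0$ is a solution, and put $t=\langle d,x\rangle$ and $u=\Lambda x/t$. The associated element of $\partial\sigma_C(x)$ has the form $c=\alpha d+\Lambda^Ta$, where $a\in\partial f(u)$ and $\alpha+\langle a,u\rangle=f(u)$. Pairing $Mx+c$ with the points of $\Delta_d$ gives

$$t+\alpha+\langle tJu+a,u'\rangle\ge0\qquad\text{for all } u'\in D,$$

with equality at $u'=u$. So $(t,u)$ solves $\mathrm P(D,f)$, which is impossible. $\square$

We now smooth $D$. Write $D=\{u:\langle \nu_i,u\rangle\le1\text{ for all }i\}$, with finitely many $\nu_i$. For $j\ge3$ define

$$\gamma_j(u)=\Big(\Big(\sum_i\langle \nu_i,u\rangle_+^{\,j}\Big)^{2/j}+\frac{|u|^2}{j}\Big)^{1/2},\qquad B_j=\{\gamma_j\le1\}.$$

Then $B_j\subseteq\operatorname{int}D$ is a body with gauge $\gamma_j$, and $\gamma_j\to\gamma_D$ pointwise.

**Lemma 4.2.** *For large $j$, the body $B_j$ satisfies* (R)*, and $D$ has an obstruction whenever $B_j$ has one.*

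*Proof.* We claim that for large $j$ the following system is inconsistent:

$$\begin{gathered}u\in D,\qquad \gamma_j(u)\ge1,\qquad\lambda\ge0,\\ 1+[u]+\lambda(\gamma_j(u)-1)=0,\qquad 0\in Ju+\lambda\nabla\gamma_j(u)+N_D(u).\end{gathered} \tag{4.3}$$

Pairing the inclusion with $u$ gives $\lambda\le-[u]$, so the solutions are uniformly bounded. A limit of solutions as $j\to\infty$ would satisfy $\gamma_D(u)=1$, $[u]=-1$ and $-Ju\in\lambda\partial\gamma_D(u)+N_D(u)\subseteq N_D(u)$. This contradicts (R) for $D$ and proves the claim. The case $\gamma_j(u)=1$ of the claim is (R) for $B_j$.

Fix such a $j$. Let $f$ be an obstruction for $B_j$, and put $f_R=f+R(\gamma_j-1)_+$. Suppose that $\mathrm P(D,f_R)$ has a solution $(t_R,u_R)$ for every $R>0$. Then $\gamma_j(u_R)>1$, since otherwise this pair would solve $\mathrm P(B_j,f)$. Pairing the inclusion with $u_R$ gives $R=O(1+t_R)$. So $t_R\to\infty$ and $R/t_R$ stays bounded as $R\to\infty$. Dividing by $t_R$ and passing to a limit yields a solution of (4.3), a contradiction. $\square$

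Fix a large $j$, and write $B=B_j$, $\gamma=\gamma_j$ and $b=\frac12\gamma^2$. The function $b$ is $C^1$, and it is $C^2$ outside the origin, with $\mu_0I\preceq\nabla^2b\preceq\ell I$ for some $\mu_0,\ell>0$. Condition (R) and homogeneity imply

$$u+J\nabla b(u)\ne0\qquad\text{for all }u\ne0. \tag{4.4}$$

Put $\Gamma_0(y)=\min_p\{b(u)+\frac12[u]\}$, where $u=(p,y)$. By (4.1), (4.2) and Lemmas 2.2 and 3.1, we may take $j$ so large that $\Omega_-(\Gamma_0)$ is contractible and $\Omega_+(\Gamma_0)$ is simply connected.

**Lemma 4.3** (basic lemma). *There are $\beta>0$ and a positively homogeneous map $\pi:\mathbb R^k\to\mathbb R^l$ whose graph $\Sigma=\{(\pi(y),y):y\in\mathbb R^k\}$ has the following properties.*

(a) *$[s-s']\le-\beta|s-s'|^2$ for all $s,s'\in\Sigma$. In particular $\pi$ is $1$-Lipschitz.*

(b) *The map $\pi$ is $C^1$ outside the origin. For $0\neq s\in\Sigma$, the tangent space $T_s$ contains $s$ and $J\nabla b(s)$, and $[\,\cdot\,]$ is negative definite on $T_s$.*

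(c) *Let $u\in E$, and let $c$ be a convex combination of maximizers of $s\mapsto[u-s]$ on $\Sigma$. If*

$$\tau u-\kappa c+\lambda J\nabla b(u)=0\qquad\text{with }\tau>0,\ \kappa\ge0,\ \lambda\ge0,$$

*then $u=c\in\Sigma$.*

*Proof.* Let $\phi_t$ be the flow of $\dot u=-J\nabla b(u)$. It is complete and commutes with positive dilations. Let $v(t)$ be the difference of two orbits, or a solution of the equation linearized along a nonzero orbit. In both cases

$$\frac d{dt}[v(t)]\le-2\mu_0|v(t)|^2 .$$

By integration, $[v(t)]\le0$ for all $t\le0$ if and only if $v\in L^2(-\infty,0)$. For the "if" part, use times $t_j\to-\infty$ with $v(t_j)\to0$. When these conditions hold,

$$[v(0)]\le-2\mu_0\int_{-\infty}^0|v(t)|^2\,dt. \tag{4.5}$$

Let $\Sigma$ be the set of points whose backward orbit is square integrable. It is a cone, and it is invariant under the flow.

(a) For $s,s'\in\Sigma$ we have $|\phi_ts-\phi_ts'|\ge \exp(-\ell|t|)\,|s-s'|$. So (4.5) gives the inequality with $\beta=\mu_0/\ell$, and $\Sigma$ is a graph over a subset of $\mathbb R^k$.

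To see that this subset is all of $\mathbb R^k$, fix $t_0>0$. Consider the map sending $y_0$ to the second component of $\phi_{t_0}(0,y_0)$. It does not decrease distances, because $[\,\cdot\,]$ decreases along differences of orbits. Its image is therefore closed, and it is open by invariance of domain. So the map is onto.

Given $y$, we thus find $u=(p,y)$ with $[\phi_tu]\le0$ for $-t_0\le t\le0$. In particular $|p|\le|y|$. Any limit of these points as $t_0\to\infty$ belongs to $\Sigma$.

(b) Let $T_s$ be the linear space of all $v$ for which $D\phi_t(s)v$ is square integrable on $(-\infty,0)$. By (4.5), the form $[\,\cdot\,]$ is negative definite on $T_s$. So $T_s$ is the graph of a linear map over a subspace of $\mathbb R^k$.

Let $v$ be a limit of normalized secants $(s'-s'')/|s'-s''|$, where $s',s''\to s$ in $\Sigma$. By (a) and invariance, $[D\phi_t(s)v]\le0$ for all $t$, so $v\in T_s$. It follows that $T_s$ projects onto $\mathbb R^k$ and is the graph of a strict derivative of $\pi$. Thus $\pi$ is $C^1$ outside the origin. The vectors $s$ and $J\nabla b(s)$ are tangent because dilations and the flow preserve $\Sigma$.

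(c) Define

$$F(u)\doteq\max_{s\in\Sigma}[u-s]\ \ge\ |p-\pi(y)|^2,\qquad u=(p,y). \tag{4.6}$$

The maximum is attained, by (a). If $u\in\Sigma$, then $F(u)=0$ and $u$ is the only maximizer.

For any convex combination $c=\sum\alpha_is_i$ of points of $\Sigma$ and any $u$, (a) gives

$$\begin{aligned}[u-c]&=\sum_i\alpha_i[u-s_i]-\frac12\sum_{i,i'}\alpha_i\alpha_{i'}[s_i-s_{i'}]\\&\ge\sum_i\alpha_i[u-s_i]+\beta\sum_i\alpha_i|s_i-c|^2.\end{aligned} \tag{4.7}$$

Now let the $s_i$ be maximizers. Differentiation along dilations and along the flow gives

$$[s_i,u-s_i]=0,\qquad \langle\nabla b(s_i),u-s_i\rangle=0 .$$

The first identity yields $[u,u-c]=F(u)$. Together with (4.7), this gives $[c,u-c]\le0$. The second identity and the monotonicity of $\nabla b$ yield $\langle\nabla b(u),u-c\rangle\ge0$.

Applying $[\,\cdot\,,u-c]$ to the equation in (c), we obtain $\tau F(u)\le0$. By (4.6), $u\in\Sigma$, and then $c=u$. $\square$

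We identify $\Sigma$ with $\mathbb R^k$ through the second component, and set $T_0=\{0\}\times\mathbb R^k$. If $g$ is $C^1$ on $\mathbb R^k$ and $s\in\Sigma$, there is a unique $\nabla^\Sigma g(s)\in T_s$ such that

$$g(s')-g(s'')=[\nabla^\Sigma g(s),s'-s'']+o(|s'-s''|)\qquad\text{as } s',s''\to s\text{ in }\Sigma. \tag{4.8}$$

This vector vanishes exactly at the critical points of $g$.

**Lemma 4.4.** *The function $H(s)=b(s)+\frac12[s]$ on $\Sigma\cong\mathbb R^k$ satisfies the hypotheses of Lemma 2.4.*

*Proof.* It is $C^1$ and homogeneous of degree two, with $\nabla^\Sigma H(s)=s+J\nabla b(s)$. By (4.4) it is admissible.

For $\theta\ge0$ put

$$\Gamma_\theta(y)=\min_p\Big\{b(u)+\tfrac12[u]+\tfrac\theta2F(u)\Big\},\qquad u=(p,y).$$

The function $F(u)-[u]=\max_{s\in\Sigma}([s]-2[u,s])$ is convex. Its subgradients are the vectors $-2Jc$, with $c$ as in Lemma 4.3(c). Hence $\Gamma_\theta+\frac{1+\theta}2|\cdot|^2$ is convex. At a critical point of $\Gamma_\theta$, the minimizer $u$ satisfies

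$$(1+\theta)u-\theta c+J\nabla b(u)=0$$

for some such $c$. The basic lemma gives $c=u$, and (4.4) gives $u=0$. So every $\Gamma_\theta$ is admissible.

These functions depend continuously on $\theta$. By Lemma 2.2, every $\Omega_-(\Gamma_\theta)$ is contractible and every $\Omega_+(\Gamma_\theta)$ is simply connected.

By (4.6), $\Gamma_\theta$ increases to $H$ as $\theta\to\infty$, uniformly on $\mathbb S$ by Dini's theorem. Thus $\Omega_+(H)$ is an increasing union of simply connected open sets, and is simply connected. For small $\eta>0$ and then large $\theta$,

$$\Omega_-(H)\subseteq\Omega_-(\Gamma_\theta)\subseteq\Omega_-(H-\eta|\cdot|^2).$$

The composite inclusion is a homotopy equivalence by Lemma 2.2, and it factors through a contractible set. So $\Omega_-(H)$ is contractible. $\square$

**Theorem 4.5.** *Let $M\in\mathbf S\cap\mathbf R_0$ be symmetric and satisfy* (4.1)*. Then $\mathcal S(0,M+\partial\sigma_C)=\emptyset$ for some polytope $C$.*

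*Proof.* By Lemmas 4.1 and 4.2, it suffices to find an obstruction for $B$.

*Step 1: a function without constrained critical points.* For $s\in\Sigma$ put $\rho(s)=\sqrt{-[s]}$. Suppose that $\rho(s)=\gamma(s)>0$ and $J\nabla b(s)=\alpha s$. Applying $[\,\cdot\,,s]$ gives $\alpha=-1$, contrary to (4.4). By compactness and homogeneity, there is therefore $r\in(0,1)$ such that

$$s \text{ and } J\nabla b(s)\text{ are linearly independent if }\ 0<r\gamma(s)\le\rho(s)\le\gamma(s). \tag{4.9}$$

The set $W=\{s\in\Sigma:\gamma(s)\le1,\ \rho(s)\le r\}$ is a compact neighbourhood of $0$ in $\Sigma$. Lemmas 2.4 and 4.4, followed by a cutoff, give a compactly supported $C^1$ function $g_0$ that has no critical point in $W$ and equals $H$ near $\partial W$.

Let $s\in W$. Let $\alpha,\mu,\lambda\ge0$ be not all zero, with $\mu=0$ if $\rho(s)<r$ and $\lambda=0$ if $\gamma(s)<1$. We claim that

$$0\ne\alpha\nabla^\Sigma g_0(s)+\mu s+\lambda J\nabla b(s)\in T_s. \tag{4.10}$$

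This is clear in the interior of $W$. On $\partial W$ the vector equals $(\alpha+\mu)s+(\alpha+\lambda)J\nabla b(s)$. If it vanishes, then

$$(\alpha+\mu)\rho(s)^2=(\alpha+\lambda)\gamma(s)^2,$$

and both coefficients are positive. If $\rho(s)<r$, then $\mu=0$ and $\gamma(s)=1$, and this equality is impossible. So $\rho(s)=r\ge r\gamma(s)$. Also $\rho(s)\le\gamma(s)$, because either $\gamma(s)=1$ or $\lambda=0$. This contradicts (4.9) and proves the claim.

*Step 2: the candidate obstructions.* Put $g(s)=(1+[s])g_0(s)$. For $\varepsilon\ge0$ let

$$F_\varepsilon(u)=\max_{s\in\Sigma}\{[u-s]+2\varepsilon g(s)\},\qquad \omega_\varepsilon(u)=F_\varepsilon(u)-[u].$$

The function $\omega_\varepsilon$ is a maximum of affine functions. Let $\psi(\omega)=-\sqrt{1-\omega}$ for $\omega\le r^2$, and continue $\psi$ by its tangent line for $\omega\ge r^2$. Then $\psi$ is convex, increasing and $C^1$, and

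$$-\frac{\psi(\omega)}{2\psi'(\omega)}=1-\omega+\tfrac12(\omega-r^2)_+ .$$

The functions $f_\varepsilon=\psi\circ\omega_\varepsilon$ are convex and converge pointwise to $f_0$ as $\varepsilon\downarrow0$. Moreover $f_0(0)=-1$.

Let $(t,u)$ solve $\mathrm P(B,f_\varepsilon)$, with $\varepsilon$ small, and put $\tau=t/(2\psi'(\omega_\varepsilon(u)))>0$. The two conditions of the problem become

$$\tau u-c+\lambda J\nabla b(u)=0, \tag{4.11}$$

$$(\tau-1)(1+[u])=\tfrac12(\omega_\varepsilon(u)-r^2)_+-F_\varepsilon(u). \tag{4.12}$$

Here $c=\sum\alpha_is_i$ is a convex combination of maximizers defining $F_\varepsilon(u)$, and $\lambda\ge0$ vanishes if $\gamma(u)<1$.

*Step 3: for $\varepsilon=0$, every solution has $u\in W$.* By the basic lemma, $u=c\in\Sigma\cap B$. Suppose that $\rho=\rho(u)>r$. Then (4.11) and (4.12) give

$$(\tau-1)\rho^2=\lambda\gamma(u)^2,\qquad (\tau-1)(1-\rho^2)=\tfrac12(\rho^2-r^2)>0 .$$

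Hence $\tau>1$, $\rho<1$, $\lambda>0$ and $\gamma(u)=1$. Now (4.11) contradicts (4.9).

*Step 4: for small $\varepsilon>0$ there is no solution.* Suppose that solutions exist along a sequence $\varepsilon\downarrow0$; we omit its index. By Lemma 4.1(a) and Step 3, we may assume that $u\to\bar u\in W$. The maximizers $s_i$ are bounded, and their limit points maximize $[\bar u-\cdot\,]$ on $\Sigma$. So they all tend to $\bar u$, uniformly in $i$.

Put $v=\nabla^\Sigma g(\bar u)$ and $\tilde u=u-\varepsilon v$. Let $\hat s$ be the point of $\Sigma$ with the same second component as $\tilde u$. Then

$$\hat s\to\bar u,\qquad[\tilde u-\hat s]\ge0,\qquad|s_i-\hat s|\le\sqrt2\,|s_i-\tilde u|.$$

By the maximality of $s_i$ and (4.8),

$$\begin{aligned}[\tilde u-s_i]&\ge[\tilde u-\hat s]-2\varepsilon\big(g(s_i)-g(\hat s)-[v,s_i-\hat s]\big)\\&\ge-o(\varepsilon)\,|s_i-\tilde u| .\end{aligned}$$

Set

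$$w=\tilde u-c,\qquad a=\Big(\sum_i\alpha_i|s_i-c|^2\Big)^{1/2},\qquad \delta=\varepsilon+|w|\to0 .$$

Applying (4.7) at $\tilde u$, we get

$$|w|^2\ge[w]\ge\beta a^2-o(\varepsilon)(a+|w|).$$

It follows that

$$a=O(\delta),\qquad [w]\ge-o(\delta^2). \tag{4.13}$$

In particular $\sum\alpha_i|u-s_i|^2=O(\delta^2)$, so $F_\varepsilon(u)=2\varepsilon g(\bar u)+o(\delta)$. Since $1+[\bar u]\ge1-r^2>0$, equation (4.12) gives

$$\tau-1=\mu-2\varepsilon g_0(\bar u)+o(\delta),\qquad \mu\doteq\frac{(\omega_\varepsilon(u)-r^2)_+}{2(1+[u])}\ge0 .$$

The product rule gives $v=2g_0(\bar u)\bar u+(1+[\bar u])\nabla^\Sigma g_0(\bar u)$. Substituting in (4.11), we obtain

$$-w=\varepsilon(1+[\bar u])\nabla^\Sigma g_0(\bar u)+\mu u+\lambda J\nabla b(u)+o(\delta). \tag{4.14}$$

Let $m=\varepsilon+\mu+\lambda$. By (4.14), $\delta=O(m)$. Eventually $\mu=0$ if $\rho(\bar u)<r$, and $\lambda=0$ if $\gamma(\bar u)<1$. By (4.10), a subsequence of $-w/m$ therefore converges to a nonzero vector of $T_{\bar u}$. Along it, $[w]/m^2$ has a negative limit. This contradicts (4.13).

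Thus $f_\varepsilon$ is an obstruction for $B$ when $\varepsilon>0$ is small. $\square$

## 5. MAIN CHARACTERIZATION RESULTS

For symmetric matrices and convex perturbations, the next theorem removes the hypothesis $\mathbf G(d)$ from [8], Corollary 5.13. The normalization $0\in C$ makes $\partial\sigma_C$ copositive and zero-subhomogeneous, as required there. It costs nothing, since a translation of $C$ can be absorbed in $q$.

**Theorem 5.1.** *Let $M$ be a symmetric matrix with $k$ negative eigenvalues, and consider these properties:*

(a) *$\mathcal S(q,M+\partial h)$ is nonempty and compact for every $q$ and every convex Lipschitz $h$;*

(b) *$\mathcal S(q,M+\partial\sigma_C)$ is nonempty and compact for every $q$ and every compact convex set $C\ni0$;*

(c) *$\mathcal S(q,M+\partial\sigma_C)$ is nonempty and compact for every $q$ and every polytope $C\ni0$;*

(d) *$M\in\mathbf S\cap\mathbf R_0$, and at least one of $X(M)$, $Y(M)$ is not contractible;*

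(e) *$M\in\mathbf S\cap\mathbf R_0$, and $X(M)$ is not contractible or $Y(M)$ is not simply connected.*

*Then* (e)$\Rightarrow$(d)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c)*. For $k\neq5$ the five properties are equivalent.*

*Proof.* The implication (d)$\Rightarrow$(a) is Theorem 3.2, and the other three are immediate.

Assume (c) and $k\ne5$. The choice $C=\{0\}$, $q=0$ shows that the cone $\mathcal S(0,M)$ is bounded, so $M\in\mathbf R_0$. The choice $C=\{0\}$, $q=-e$ gives $x\ge0$ with $Mx\ge e$, so $M\in\mathbf S$.

If (e) failed, Theorem 4.5 would provide a polytope $C$ with $\mathcal S(0,M+\partial\sigma_C)=\emptyset$. For any $q\in C$ we would get $\mathcal S(q,M+\partial\sigma_{C-q})=\emptyset$, contrary to (c). $\square$

The same criterion tells when the asymptotic cone of the feasible set guarantees that a quadratic program has a stationary point.

**Corollary 5.2.** *Let $M\in\mathbf R_0$ be symmetric and nonsingular, with $k\ne5$. Then property* (d) *holds if and only if the problem*

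$$\text{find } w\in K\ \text{ such that }\ \langle Mw+q,w'-w\rangle\ge0\quad\text{for all } w'\in K$$

*has a solution for every $q$ and every nonempty polyhedron $K$ with asymptotic cone $\mathbb R^n_+$.*

*Proof.* A translation of $K$ reduces the problem to $q=0$. The polyhedra in question are the sets $K=\mathbb R^n_+-C$ with $C$ a polytope. For such a set, $w$ is a solution exactly when $Mw\in\mathcal S(0,M^{-1}+\partial\sigma_C)$.

Inversion preserves $\mathbf S$, $\mathbf R_0$ and $k$. Also $X(M^{-1})=M(Y(M))$ and $Y(M^{-1})=M(X(M))$. It remains to apply Theorem 5.1 to $M^{-1}$. $\square$

The restriction $k\ne5$ in Theorem 5.1 cannot be removed.

**Theorem 5.3.** *There is a symmetric matrix $M$ with exactly five negative eigenvalues that has property* (a) *of Theorem 5.1, although both $X(M)$ and $Y(M)$ are contractible.*

*Proof.* Take $A_\pm$ and $Z$ from Theorem 2.3(c). Choose an admissible $H$ on $\mathbb R^5$, smooth outside the origin, with $\mathbb S\cap\{\pm H\ge0\}=A_\pm$. After multiplying $H$ by a small positive number, the function $\frac12|y|^2+H(y)$ is convex, and positive for $y\ne0$. So it equals $\frac12\gamma_B^2$ for some body $B$.

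Let $D_j\to B$ be polytopes that are bodies. Let the columns of $L_j$ be the vertices of $D_j$, and put $M_j=ee^T-L_j^TL_j$. This is a splitting with $k=5$, and $M_j\in\mathbf S$. The associated function $G_0$ is $\frac12\gamma_{D_j}^2-\frac12|\cdot|^2$, which converges to $H$. By Lemmas 2.2 and 3.1, for large $j$ we have $M_j\in\mathbf R_0$ and both cones are contractible.

Suppose that (a) fails for infinitely many such $j$. The solution sets are compact, so one of them is empty for each of these $j$. By Lemma 3.1(a) and the rescaling (3.2), we obtain functions $\hat G_j\to H$ without critical points such that $\hat G_j+\frac12|\cdot|^2$ is convex.

Mollify $\hat G_j$ with a radius tending to zero fast enough. This creates no critical point in the unit ball, because $\partial\hat G_j$ is upper semicontinuous with compact convex values that miss $0$. By convexity, the mollified functions converge to $H$ in $C^1$ on that ball.

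Fix $\delta$ and $V$ as in (2.1), and fix a small ball around $0$ on which $|H|<\delta/2$. For large $j$, glue the mollified function to $H$ across an annulus inside this ball. We obtain a smooth function $\tilde H:V\to[-\delta,\delta]$ without critical points that equals $H$ near $\partial V$.

Choose a vector field $\zeta$ on $V$, tangent to the side, with $\langle\nabla\tilde H,\zeta\rangle=1$. Its flow for time $2\delta$ is a diffeomorphism $V_-\to V_+$. Extend the restriction of $\zeta$ to the side to a vector field on $\mathbb S$, with flow $\vartheta_t$. The composition

$$A_-\xrightarrow{\ \vartheta_{-\delta}\ }\mathbb S\cap\{H\le-\delta\}\cong V_-\longrightarrow V_+\cong\mathbb S\cap\{H\ge\delta\}\xrightarrow{\ \vartheta_{-\delta}\ }A_+$$

is a diffeomorphism. On $Z$ it equals $\vartheta_{-\delta}\vartheta_{2\delta}\vartheta_{-\delta}$, the identity. This contradicts Theorem 2.3(c). Hence $M_j$ has property (a) for all large $j$. $\square$

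## 6. EXAMPLES AND UNDECIDABILITY

Let $\mathbf Q_\sigma$ be the class of matrices $M$ such that $\mathcal S(q,M+\partial\sigma_C)\ne\emptyset$ for every $q$ and every polytope $C$.

Let $\mathcal M$ be the set of symmetric matrices, of all orders, with diagonal entries in $\{-1,1\}$ and off-diagonal entries in $\{0,2\}$. Such a matrix is congruent to the identity modulo $2$, so its principal minors are odd. Hence $\mathcal M\subseteq\mathbf R_0$.

Let $A$ be the adjacency matrix of a graph. Its *independence complex* $\operatorname{Ind}(A)$ consists of the vertex sets that contain no edge. Define two matrices of $\mathcal M$ by

$$M_A=2A-I,\qquad \tilde M_A=M_A\oplus\underbrace{M_*\oplus\dots\oplus M_*}_{6},\qquad\text{where } M_*=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

**Proposition 6.1.**

(a) *$X(\tilde M_A)\simeq X(M_A)\simeq\operatorname{Ind}(A)$.*

(b) *If the graph has no isolated vertex, then $M_A,\tilde M_A\in\mathbf S$ and $Y(\tilde M_A)$ is simply connected.*

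(c) *$\tilde M_A\in\mathbf Q_\sigma$ if and only if $\operatorname{Ind}(A)$ is not contractible.*

*Proof.* (a) Shrinking the twelve additional variables to zero gives the first equivalence.

For the second, take the edges $\{i,j\}$ one after another, and subtract $t\min(x_i,x_j)$ from both $x_i$ and $x_j$, for $0\le t\le1$. The derivative of $4x_ix_j-x_i^2-x_j^2$ in the direction $(-1,-1)$ is $-2(x_i+x_j)\le0$. The other terms of $\langle M_Ax,x\rangle$ do not increase either. We obtain a deformation retraction of $X(M_A)$ onto the set of nonzero $x\ge0$ with independent support. That set is homeomorphic to $\operatorname{Ind}(A)\times(0,\infty)$.

(b) Both matrices map $e$ to a positive vector. The identity

$$\langle M_*x,x\rangle=\tfrac32(x_1+x_2)^2-\tfrac12(x_1-x_2)^2$$

defines a splitting of $M_*$, whose function $G_0$ is $y\mapsto y^2$. A direct sum of splittings is a splitting. So if $G_0$ now denotes the function associated with $M_A$, Lemma 3.1(b) gives

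$$Y(\tilde M_A)\simeq O\doteq\{(y,y')\in\mathbb R^k\times\mathbb R^6:\ G_0(y)+|y'|^2>0\}.$$

The part of $O$ where $y'\ne0$ is described by $|y'|^2>(-G_0(y))_+$. It is homeomorphic to $\mathbb R^k\times(\mathbb R^6\setminus\{0\})$, which is simply connected. Points and loops in the open set $O$ can be pushed off the subspace $y'=0$, which has codimension six. So $O$ is simply connected.

(c) If the graph has an isolated vertex, then $\operatorname{Ind}(A)$ is a cone and hence contractible. In that case $\tilde M_A$ has a nonpositive row, so $\mathcal S(-e,\tilde M_A)=\emptyset$.

Otherwise, use (a), (b) and the equivalence (c)$\iff$(e) of Theorem 5.1. That equivalence applies because $\tilde M_A$ has at least six negative eigenvalues. $\square$

**Example 6.2.**

1. Take five vertices, the edges $\{1,2\}$ and $\{3,4\}$, and all edges through vertex $5$. Then $\operatorname{Ind}(A)$ is a $4$-cycle together with an isolated point. By Theorem 3.2, $M_A$ has property (a) of Theorem 5.1.

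   This matrix lies in no class $\mathbf G(d)$, since $(d_1,0,0,0,0)^T\in\mathcal S(d,M_A)$. Its degree, in the sense of [4], is zero. Indeed, the support of an element of $\mathcal S(e,M_A)$ contains no edge $\{i,j\}$, as this would force $x_i\ge1+2x_j$ and $x_j\ge1+2x_i$. So the solutions are the indicator vectors of the independent sets. They are nondegenerate, and their indices add up to $1-5+4=0$.

2. Neither cone can be omitted from the criterion. Choose $A$ so that $\operatorname{Ind}(A)$ is acyclic but not simply connected, and put $M=\tilde M_A$. Then $X(M)$ is not contractible. The cone $Y(M)$ is simply connected. It is also acyclic, by Alexander duality, Lemma 3.1(b) and the collar in the proof of Lemma 2.2. So $Y(M)$ is contractible. For $M^{-1}$ the roles of the two cones are reversed.

**Theorem 6.3.**

(a) *No algorithm decides whether a given $M\in\mathcal M$ belongs to $\mathbf Q_\sigma$. Moreover, $\mathcal M\cap\mathbf Q_\sigma$ is not recursively enumerable.*

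(b) *For every computable function $\nu:\mathbb N\to\mathbb N$ there is a matrix $M\in\mathcal M\setminus\mathbf Q_\sigma$, of some order $n$, such that $\mathcal S(q,M+\partial\sigma_C)\ne\emptyset$ for every $q$ and every polytope $C$ with at most $\nu(n)$ vertices.*

*Proof.* (a) Given a finite simplicial complex, form the graph whose vertices are its nonempty faces, two faces being adjacent when neither contains the other. The independence complex of this graph is the barycentric subdivision of the given complex. By Proposition 6.1(c), an algorithm for $\mathbf Q_\sigma$ would decide contractibility, contrary to Theorem 2.3(d).

For given $M$ and $m$, consider the assertion that $\mathcal S(q,M+\partial\sigma_C)$ is empty for some $q$ and some polytope $C$ with at most $m$ vertices. This is a first-order sentence over the real numbers, so it is decidable by Tarski's theorem [23]. Letting $m$ increase, we see that $\mathcal M\setminus\mathbf Q_\sigma$ is recursively enumerable. If $\mathcal M\cap\mathbf Q_\sigma$ were recursively enumerable too, membership would be decidable.

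(b) If there were no such matrix, the single test with $m=\nu(n)$ would decide membership in $\mathbf Q_\sigma$. $\square$

**Remark 6.4.** For the matrices $\tilde M_A$, properties (a), (b) and (c) of Theorem 5.1 coincide. So Theorem 6.3(a) remains true when $\mathbf Q_\sigma$ is defined using all compact convex sets, or all convex Lipschitz perturbations. By contrast, solvability of the unperturbed linear complementarity problem for all $q$ is decidable: it is the case $m=1$ above.
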